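# A Short Proof of Sparse Recovery for Random Slow Time Phase Codes in MIMO Radar, with a Corrected Sampling Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Slow time phase coding lets the transmitters of a MIMO radar share one waveform, at the price of an underdetermined angle-Doppler estimation problem. Sugavanam, Ertin, Anitori and van Rossum stated that the LASSO stably recovers $s$ targets among $N$ cells from on the order of $s\log^2N$ measurements. We give a short, self-contained proof of this guarantee when the measurements carry independent uniform phase codes, as they do for random slow time CDMA with one receiver. When several receivers share the code, the same proof gives the same error bound from on the order of $s\log^2N$ *pulses*. The proof uses one greedy descent and scalar probability estimates, and the bound holds for all scenes at once. We also show that the original statement is false in its full generality: it fails for large receive arrays and for dithered DDMA.

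## I. INTRODUCTION

A MIMO radar with $N_T$ transmitters and $N_R$ receivers attains the resolution of a virtual array of $N_TN_R$ elements if the transmitted signals can be separated. One way to separate them is to vary the phase of each transmitter over the $N_P$ pulses. Slow time code division multiple access (ST-CDMA) uses independent random phases, while dithered Doppler division multiple access (DDMA) uses randomly assigned phase ramps. In each range bin the radar observes
$$\mathbf y=\mathbf A\mathbf x+\mathbf n,$$
where $\mathbf y$ has $m=N_RN_P$ entries and the approximately sparse scene $\mathbf x$ has $N=N_TN_RN_P$ entries.

Sugavanam et al. [1, Lemma 5] stated a LASSO error bound for both codes when $m$ is at least of order $s\log^2N$. They deduce it from a theorem of Candès and Plan [2] on independent isotropic rows. The proof of that theorem combines matrix and vector Bernstein inequalities, a dual certificate built by golfing, and a weak restricted isometry property obtained from majorizing measures. Related block diagonal and modulated systems have been analyzed [3], [4] through chaining bounds for chaos processes [5], with on the order of $s\log^2s\log^2N$ rows. Recently, Burstein, Iosevich and Krause [6] proved restricted isometry for subsampled orthogonal matrices with unit-modulus entries by counting the records of an entropic descent. They also remark that a lighter version of their argument gives a factor $\log^2N$.

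In this paper, we prove the error bound directly for uniform random phases, assuming on the order of $s\log^2N$ *independent codewords*. If each measurement has its own codeword, this is the full guarantee of [1], with a stronger conclusion. In physical ST-CDMA there is one codeword per pulse, so our condition has $N_P$ where [1] has $N_RN_P$. We do not prove the statement of [1] in its printed generality, because it is false. Theorem 2 gives counterexamples for large receive arrays and for dithered DDMA, valid against every estimator. Dorsch and Rauhut [7] found a similar limit on the benefit of receivers for uniform recovery in a fast time model. Our counterexamples concern a single fixed scene.

The closest earlier argument is [6], and the idea of paying for all corrections from one entropy potential is due to that work. We change it in two ways. First, we compare order statistics along a single greedy run, which removes the decomposition into amplitude levels. Second, we control the entries of a row only on average under the current weights. This removes the need for a coherence bound, which would cost a third logarithm here. The other ingredients are exponential weights [8], sample compression [9], the small-ball method [10], and the standard LASSO inequality [11]. The steps we need from them are proved below.

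## II. SYSTEM MODEL

We use the discretized model of [1], with $N\ge2$. Transmitters, receivers and pulses are indexed from zero by $i$, $r$ and $p$. Angle and Doppler bins are indexed by $0\le a<N_TN_R$ and $0\le v<N_P$. The fully sampled virtual array is the 2-D Fourier matrix $\boldsymbol\Psi$ with rows
$$\boldsymbol\psi_{r,p,i}(a,v)=\exp\left(2\pi j\left[\frac{(iN_R+r)a}{N_TN_R}+\frac{pv}{N_P}\right]\right).$$
Its entries have modulus one, and $\boldsymbol\Psi^*\boldsymbol\Psi=N\mathbf I$. The coded system $\mathbf U\in\mathbb C^{m\times N}$ has rows
$$\mathbf u_{r,p}=\frac1{\sqrt{N_T}}\sum_i e^{j\phi(p,i)}\boldsymbol\psi_{r,p,i}.\tag{1}$$
We consider three codes.

- **ST-CDMA.** The phases $\phi(p,i)$ are independent and uniform on $[0,2\pi)$. There are $N_C=N_P$ independent codewords.
- **Independent rows.** Each row in (1) has its own independent uniform phases $\phi(r,p,i)$, so $N_C=m$. This idealization has the independence that [2] requires. It coincides with ST-CDMA when $N_R=1$.
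- **Dithered DDMA.** Here $\phi(p,i)=2\pi p\,\omega(i)/N_T+\phi_i$, with a random permutation $\omega$ and random phases $\phi_i$.

As in [2], we set $\mathbf A=\mathbf U/\sqrt m$ and $\sigma_n=\sigma/\sqrt m>0$. The noise $\mathbf n\sim\mathcal{CN}(0,\sigma_n^2\mathbf I)$ is independent of the code. A LASSO estimate is any
$$\hat{\mathbf x}\in\arg\min_{\mathbf z}\ \tfrac12\|\mathbf A\mathbf z-\mathbf y\|_2^2+\lambda\|\mathbf z\|_1,\qquad\lambda=10\sigma_n\sqrt{\log N}.\tag{2}$$

Let $\mathbf x_s$ be the best $s$-sparse approximation of $\mathbf x$. The claim of [1] is that if $m\ge C_\beta\,\bar s\log^2(N/\delta)$, where $\beta>0$ and $0<\delta<1$, then each fixed $\mathbf x$ satisfies
$$\|\hat{\mathbf x}-\mathbf x\|_2\le\min_{1\le s\le\bar s}C(1+\alpha)\left[\frac{\|\mathbf x-\mathbf x_s\|_1}{\sqrt s}+\sigma\sqrt{\frac{s\log N}m}\right]\tag{3}$$
with probability at least $1-6/N-6e^{-\beta}$. Here $\alpha=\sqrt{(1+\beta)s\log^5N/m}$.

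The display in [1] has a square on the left and $\|\mathbf x-\mathbf x_s\|_2/s$ on the right. That form is not invariant under rescaling $\mathbf x$ and $\sigma$. We treat it as a misprint of [2, Theorem 1.2], from which it is quoted and which reads as in (3).

The operator (1) violates two hypotheses of [2]. First, each row lies in a fixed subspace of dimension $N_T$, so it is not isotropic when $m>1$. This turns out to be harmless. Second, the rows belonging to one pulse share their phases, and in dithered DDMA all pulses share the same randomness. This dependence is the source of the counterexamples.

## III. RECOVERY GUARANTEES

Through Theorem 1, the code is ST-CDMA or has independent rows. In both cases the rows split into $m/N_C$ groups, each consisting of $N_C$ independent rows. For ST-CDMA a group is a receiver. Our aim is a lower bound on $\|\mathbf A\mathbf h\|_2$ for all $\mathbf h$, and we begin with a single measurement.

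**Lemma 1:** Let $X=\sum_ic_ie^{j\phi_i}$ with independent uniform phases, and let $\rho^2=\sum_i|c_i|^2$. Then $P(|X|\ge\rho/2)\ge9/32$. If $\rho=1$, then $Ee^{|X|^2/2}\le2$ and $Ee^{|X|}\le4$.

*Proof:* Distinct monomials in the $e^{j\phi_i}$ are orthogonal, and multinomial coefficients are at most $k!$. Hence
$$E|X|^{2k}=\sum_{|\kappa|=k}\binom k\kappa^2\prod_i|c_i|^{2\kappa_i}\le k!\,\rho^{2k}.$$
The first claim is trivial if $\rho=0$. Otherwise it follows from the Paley–Zygmund inequality $P(W\ge EW/4)\ge\frac9{16}(EW)^2/EW^2$ with $W=|X|^2$. Summing the exponential series gives the second claim, and $|X|\le(1+|X|^2)/2$ gives the third. ∎

Fix a group. Write its rows as $\mathbf u_p$ and the corresponding rows of $\boldsymbol\Psi$ as $\boldsymbol\psi_{p,i}$. Define the integer $L=\lceil\log(10N^2)\rceil$ and the deterministic seminorms
$$\rho_p(\mathbf h)=\Big(\frac1{N_T}\sum_i|\boldsymbol\psi_{p,i}\mathbf h|^2\Big)^{1/2}\le\|\mathbf h\|_1.$$
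Lemma 1 compares $|\mathbf u_p\mathbf h|$ with $\rho_p(\mathbf h)$ for a fixed $\mathbf h$. To treat every $\mathbf h$, we approximate it by vectors that have short descriptions.

Let $B$ consist of the $4N$ vectors $\pm\mathbf e_l,\pm j\mathbf e_l$, where the $\mathbf e_l$ are the coordinate vectors. A row vector $\boldsymbol\theta\in\mathbb C^N$ defines a probability distribution on $B$ and its mean:
$$\pi_{\boldsymbol\theta}(\mathbf b)\propto e^{\operatorname{Re}\boldsymbol\theta\mathbf b},\qquad\mathbf g_{\boldsymbol\theta}=\sum_{\mathbf b\in B}\pi_{\boldsymbol\theta}(\mathbf b)\,\mathbf b.$$
Call a row $\mathbf w$ *light at* $\boldsymbol\theta$ if $\sum_{\mathbf b}\pi_{\boldsymbol\theta}(\mathbf b)e^{|\mathbf w\mathbf b|}\le32$. The rows $\boldsymbol\psi_{p,i}$ are always light.

A *move* names one of the rows $\mathbf u_p,\boldsymbol\psi_{p,i}$ and a step $z\in\{\pm t,\pm jt:t=0,\frac1N,\frac2N,\dots,1\}$. It adds $z$ times that row to $\boldsymbol\theta$. There are at most $2N(4N+1)\le e^L$ moves. A *record* is a finite sequence of moves, applied starting from $\boldsymbol\theta=0$. The set of records is deterministic, and the vector produced by a record depends only on the rows it names.

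**Lemma 2:** Fix the code and let $\|\mathbf h\|_1\le1/2$. For $k=1,\dots,N$ there are numbers $t_k>0$ and vectors $\boldsymbol\theta_k$, produced by records of length $k-1$, such that $\sum_kt_k^2\le3L$ and, whenever $t_k\le1$,
$$|\mathbf w(\mathbf g_{\boldsymbol\theta_k}-\mathbf h)|\le47t_k\tag{4}$$
for every row $\mathbf w\in\{\mathbf u_p,\boldsymbol\psi_{p,i}\}$ that is light at $\boldsymbol\theta_k$.

*Proof:* Consider the potential
$$F(\boldsymbol\theta)=\log\sum_{\mathbf b\in B}e^{\operatorname{Re}\boldsymbol\theta\mathbf b}-\operatorname{Re}\boldsymbol\theta\mathbf h.$$
It is nonnegative because $\mathbf h$ lies in the convex hull of $B$, and $F(0)=\log(4N)\le L$. Start at $\boldsymbol\theta_1=0$ and always make the move that lowers $F$ the most. The decrements $\Delta_k=F(\boldsymbol\theta_k)-F(\boldsymbol\theta_{k+1})$ are nonnegative, since $z=0$ is allowed, and their sum is at most $L$. Let $t_k$ be the least multiple of $1/N$ exceeding $\sqrt{\Delta_k}$. Then $\sum_{k\le N}t_k^2\le2L+2/N\le3L$.

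For $|z|\le1$, the exponential series gives
$$e^{\operatorname{Re}(z\mathbf w\mathbf b)}\le1+\operatorname{Re}(z\mathbf w\mathbf b)+|z|^2e^{|\mathbf w\mathbf b|}.$$
Average this under $\pi_{\boldsymbol\theta_k}$ and use $\log(1+x)\le x$. For a light row $\mathbf w$ and $d=\mathbf w(\mathbf g_{\boldsymbol\theta_k}-\mathbf h)$, we get
$$F(\boldsymbol\theta_k+z\mathbf w)-F(\boldsymbol\theta_k)\le\operatorname{Re}(zd)+32|z|^2.$$
If $t_k\le1$, one of the allowed steps $z=\pm t_k,\pm jt_k$ has $\operatorname{Re}(zd)\le-t_k|d|/\sqrt2$. By the greedy choice, the left side is at least $-\Delta_k\ge-t_k^2$. Hence $|d|\le33\sqrt2\,t_k\le47t_k$. ∎

Call an index $p$ *good at* $\boldsymbol\theta$ if $\mathbf u_p$ is light at $\boldsymbol\theta$ and $|\mathbf u_p\mathbf g_{\boldsymbol\theta}|\ge\rho_p(\mathbf g_{\boldsymbol\theta})/2$.

**Lemma 3:** With probability at least $1-e^{-L}$, the following holds for every integer $1\le k\le N_C/(32L)$ and every $\boldsymbol\theta$ produced by a record of length $k-1$. Among the $32kL$ indices with the largest $\rho_p(\mathbf g_{\boldsymbol\theta})$, with ties broken by index, at least $kL$ are good at $\boldsymbol\theta$.

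*Proof:* Fix a record and condition on the rows it names. This fixes $\boldsymbol\theta$ and the $32kL$ indices. For at least $31kL$ of these indices, $\mathbf u_p$ was not named, and those rows remain independent with their original distributions.

By Lemma 1, each entry of such a row satisfies $Ee^{|\mathbf u_p\mathbf b|}\le4$. By Markov's inequality the row fails to be light with probability at most $4/32$. Its index is therefore good with probability at least $9/32-4/32=5/32$. The number $G$ of good indices satisfies
$$P(G<kL)\le e^{kL}Ee^{-G}\le\exp\Big(kL-\tfrac5{32}(1-e^{-1})\,31kL\Big)\le e^{-2kL}.$$
There are at most $e^{(k-1)L}$ records of length $k-1$, and $\sum_{k\ge1}e^{-(k+1)L}\le e^{-L}$. ∎

**Lemma 4:** There is a universal constant $C_1$ such that, with probability at least $1-1/N$,
$$\|\mathbf h\|_2^2\le256\|\mathbf A\mathbf h\|_2^2+\frac{C_1L^2}{N_C}\|\mathbf h\|_1^2\qquad\text{for all }\mathbf h\in\mathbb C^N.\tag{5}$$

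*Proof:* There are at most $N$ groups, so the event of Lemma 3 holds in all of them with probability at least $1-1/N$. By homogeneity, assume $\|\mathbf h\|_1=1/2$. In one group, let $V_1\ge V_2\ge\cdots$ be the sorted values $\rho_p(\mathbf h)$, and let $Y_1\ge Y_2\ge\cdots$ be the sorted values $|\mathbf u_p\mathbf h|$. With $t_k$ from Lemma 2, we claim that
$$V_{32kL}\le2Y_{kL}+141t_k\qquad\text{for }1\le k\le N_C/(32L).\tag{6}$$

If $t_k>1$, this holds because $V_1\le1$. Otherwise put $\mathbf g=\mathbf g_{\boldsymbol\theta_k}$. Applying (4) to the rows $\boldsymbol\psi_{p,i}$ gives $|\rho_p(\mathbf g)-\rho_p(\mathbf h)|\le47t_k$ for every $p$. Thus the $32kL$ largest values of $\rho_p(\mathbf g)$ are all at least $V_{32kL}-47t_k$. At least $kL$ of their indices are good, and for each of those, (4) gives
$$V_{32kL}-47t_k\le\rho_p(\mathbf g)\le2|\mathbf u_p\mathbf g|\le2|\mathbf u_p\mathbf h|+94t_k.$$
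This proves (6).

Now square (6) and sum over $k$. Both sequences are nonincreasing and $\sum_kt_k^2\le3L$, so
$$\begin{aligned}\sum_qV_q^2&\le32L\Big(1+\sum_kV_{32kL}^2\Big)\\&\le256L\sum_kY_{kL}^2+32L\,(1+6\cdot141^2L)\\&\le256\sum_qY_q^2+C_1L^2\|\mathbf h\|_1^2.\end{aligned}$$
Add these inequalities over the $m/N_C$ groups. The left sides total $\|\boldsymbol\Psi\mathbf h\|_2^2/N_T=m\|\mathbf h\|_2^2$, and the $Y_q^2$ total $m\|\mathbf A\mathbf h\|_2^2$. Dividing by $m$ gives (5). ∎

**Theorem 1:** There are universal constants $C_0,C$ with the following property. Consider ST-CDMA ($N_C=N_P$) or independent rows ($N_C=m$), and suppose that $\bar s\ge1$ and
$$N_C\ge C_0\,\bar s\log^2N.$$
Then, with probability at least $1-3/N$, every $\mathbf x\in\mathbb C^N$ and every corresponding solution of (2) satisfy
$$\|\hat{\mathbf x}-\mathbf x\|_2\le\min_{1\le s\le\bar s}\left[\frac{\|\mathbf x-\mathbf x_s\|_1}{\sqrt s}+C\sigma\sqrt{\frac{s\log N}m}\right].\tag{7}$$

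*Proof:* Choose $C_0$ so that the hypothesis implies $N_C\ge64C_1\bar sL^2$ and $N_C\ge3\log N$.

We first bound the noise. For each group and column $l$, Lemma 1 and Markov's inequality give
$$P\Big(\sum_p|\mathbf u_p\mathbf e_l|^2>4N_C\Big)\le2^{N_C}e^{-2N_C}\le N^{-3}.$$
So all columns of $\mathbf A$ have norm at most 2, except with probability $1/N$. Given such an $\mathbf A$, each entry of $\mathbf A^*\mathbf n$ is complex Gaussian with variance at most $4\sigma_n^2$. Its modulus exceeds $\lambda/2$ with probability at most $N^{-25/4}$. Hence (5) and $\|\mathbf A^*\mathbf n\|_\infty\le\lambda/2$ hold together with probability at least $1-3/N$. Neither event involves $\mathbf x$.

Fix $s\le\bar s$ and let $S$ be the support of $\mathbf x_s$. Put $\mathbf h=\hat{\mathbf x}-\mathbf x$ and $D=\|\mathbf h\|_2+\|\mathbf x-\mathbf x_s\|_1/\sqrt s$. Comparing the objective in (2) at $\hat{\mathbf x}$ and at $\mathbf x$ gives
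$$\tfrac12\|\mathbf A\mathbf h\|_2^2\le\tfrac\lambda2\|\mathbf h\|_1+\lambda\big(\|\mathbf x\|_1-\|\mathbf x+\mathbf h\|_1\big).$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|\mathbf x\|_1-\|\mathbf x+\mathbf h\|_1\le2\|\mathbf h_S\|_1+2\|\mathbf x-\mathbf x_s\|_1-\|\mathbf h\|_1\le2\sqrt sD-\|\mathbf h\|_1.$$
Therefore $\|\mathbf A\mathbf h\|_2^2+\lambda\|\mathbf h\|_1\le4\lambda\sqrt sD$. Substituting in (5),
$$\|\mathbf h\|_2^2\le1024\lambda\sqrt sD+D^2/4\le\big(D/2+1024\lambda\sqrt s\big)^2.$$
Taking square roots and rearranging gives $\|\mathbf h\|_2\le\|\mathbf x-\mathbf x_s\|_1/\sqrt s+2048\lambda\sqrt s$, which is (7). ∎

When $N_C=m$, Theorem 1 implies (3) for all $\beta$ and $\delta$, without the factor $1+\alpha$ and uniformly in $\mathbf x$. For ST-CDMA with several receivers, the noise term still benefits from all $m$ measurements, but the sampling condition is stronger than that of [1] by a factor $N_R$. This completes the recovery proof. The remaining result shows that the condition of [1] had to be changed.

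**Theorem 2:** Assume one of the following.

1. The receivers share the phases as in (1), $N_T\ge13$, $k=\lceil3\log_2N\rceil<N_TN_R$, and $s=(k+1)N_P$.
2. The code is dithered DDMA, $N_T\ge2$ divides $N_P$, and $s=N_TN_R+1$.

Then for every estimator $\hat{\mathbf x}(\mathbf y,\mathbf A)$ there is a fixed $s$-sparse scene $\mathbf x$ with
$$P\big(\|\hat{\mathbf x}-\mathbf x\|_2\le N\sigma_n\big)\le2/N^2.$$

*Proof:* We first find a deterministic set $S$ of $s$ columns such that, for every realization of the code, some $\mathbf h\ne0$ supported on $S$ has $\|\mathbf A\mathbf h\|_2\le N^{-2}\|\mathbf h\|_2$.

In case 1, take $S=\{(a,v):a\le k\}$ and $\mathbf h(a,v)=c_a/\sqrt{N_P}$ on $S$. Then $\mathbf A\mathbf h$ vanishes except at pulse $p=0$, where
$$(\mathbf A\mathbf h)_{r,0}=\frac1{\sqrt{N_R}}\sum_{a=0}^kc_a\gamma_a\zeta_r^a.$$
Here $\zeta_r=e^{2\pi jr/(N_TN_R)}$ and $\gamma_a=N_T^{-1/2}\sum_ie^{j\phi(0,i)}e^{2\pi jia/N_T}$. If $\gamma_a=0$ for some $a\le k$, taking $\mathbf c=\mathbf e_a$ gives $\mathbf A\mathbf h=0$. Otherwise take $c_a=(-1)^a\binom ka/\gamma_a$, a finite difference of the kind familiar from super-resolution lower bounds [12]. The sum becomes $(1-\zeta_r)^k$, and $|1-\zeta_r|\le2\pi/N_T<1/2$. So $\|\mathbf A\mathbf h\|_2\le2^{-k}\le N^{-3}$, while $\|\mathbf h\|_2\ge|c_0|\ge N_T^{-1/2}\ge1/N$.

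In case 2, consider the $N_T^2N_R$ columns whose Doppler index is a multiple of $N_P/N_T$. They are periodic in $p$ with period $N_T$, so they lie in a space of dimension $N_TN_R$. Any fixed set $S$ of $N_TN_R+1$ of them is linearly dependent.

Now draw $\mathbf x$ supported on $S$, independently of the code and noise, with independent $\mathcal{CN}(0,\tau^2)$ entries and $\tau=N^2\sigma_n$. Given $(\mathbf y,\mathbf A)$, the vector $\mathbf x_S$ is complex Gaussian with covariance $(\tau^{-2}\mathbf I+\sigma_n^{-2}\mathbf A_S^*\mathbf A_S)^{-1}$. By the choice of $S$, this matrix has an eigenvalue of at least $\tau^2/2$. The component of $\mathbf x_S$ along the corresponding unit eigenvector has density at most $2/(\pi\tau^2)$. It therefore lies in any given disc of radius $N\sigma_n$ with probability at most $2/N^2$. The claimed bound thus holds on average over $\mathbf x$, and so it holds for some fixed $\mathbf x$. ∎

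To contradict (3), fix $\sigma=1$, $\beta=3$ and any $\delta$. For ST-CDMA, fix $N_T=13$ and any $N_P$, and let $N_R\to\infty$. For dithered DDMA, fix $N_T=2$ and $N_R=1$, and let $N_P\to\infty$ through even values. In both cases $m$ is proportional to $N$ and $s=O(\log N)$, so the condition of [1] eventually holds with $\bar s=s$. For $s$-sparse scenes, both (3) and the form printed in [1] then promise an error tending to zero, with probability above $1/2$. Theorem 2 gives scenes whose error exceeds $N\sigma_n\ge\sqrt N$ with probability tending to one.

## IV. CONCLUSION

We proved stable LASSO recovery for uniform random phase codes from on the order of $s\log^2N$ independent codewords, without dual certificates, matrix concentration or chaining. For independent rows, including ST-CDMA with one receiver, this gives the guarantee of [1] in a stronger form. With several receivers, ST-CDMA supports on the order of $N_P/\log^2N$ arbitrarily placed targets. Once $N_T\ge13$, no number of receivers raises this beyond the order of $N_P\log N$. For dithered DDMA the guarantee of [1] fails even with one receiver, and we claim no positive result for that code.
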